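# Estimating the nonlinear principal components of a random variable with a rough density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the nonlinear principal components of a random variable whose density lives on a known bounded interval and is bounded away from zero and infinity. We first show that, under the hypotheses of Goia and Salinelli and with a suitable number of knots, their spline estimator converges at rate $n^{-1/2}$. We then consider densities with smoothness $s\in(0,1]$ in $L^p$, $1\le p\le\infty$, and put $\gamma=\min\{1/2,4s/(4s+1)\}$. For each fixed component and its variance, the minimax risk is of order $n^{-\gamma}$ if $ps\ge\gamma$. If $ps<\gamma$, it equals $n^{-ps}\exp(-\kappa\sqrt{\log n})$ up to powers of $\log n$, with $\kappa$ explicit. Finally, a modified spline estimator, free of tuning parameters, estimates the variances efficiently when $s>1/4$ and $ps>1/2$.

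*MSC:* Primary 62G05; 62C20; secondary 62G20; 34B24

*Keywords:* Minimax rates; Nonlinear principal components; Poincaré constant; Spline estimates; Sturm–Liouville problems

## 1. Introduction

The nonlinear principal components (NLPCs) of Salinelli [17] are the transformations of a random variable that successively maximize the variance under a constraint on the derivative. They are the eigenfunctions of a weighted Laplacian, and the first variance is the Poincaré constant of the distribution.

Goia and Salinelli [9] estimated them by an empirical Rayleigh–Ritz method on splines. Their Theorem 4.1 gives consistency when the density is bounded away from zero and infinity, the transformation has Hölder smoothness $\beta>3$, and the number of knots is at most $n^{(1-\delta)/(2\beta+5)}$. Their Remark 4.1 states the rate $n^{-\beta/(4\beta+1)}$ and leaves its improvement open.

The problem has since been studied in arbitrary dimension. Kernel and Galerkin estimators appear in [15] and [4]. Minimax rates for an $H^1$ loss and $C^2$ densities are obtained in [8], and central limit theorems for graph Laplacians in [14]. The closest work is that of Chaubet and Divol [6], on Hölder–Zygmund densities of smoothness $s\ge2$ on a known closed manifold. In dimension one they obtain the rate $n^{-1/2}$ for eigenfunctions and eigenvalues, with efficiency for the latter. Their condition on $s$ leaves open where the parametric rate ends in dimension one, and what replaces it.

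The aim of this paper is to answer these questions for densities on a known bounded interval which are bounded away from zero and infinity. The work has three parts.

In the first (Sections 2 and 3) we prove a stability result and return to spline estimators. The estimator of [9] is consistent without any smoothness, and with $\lfloor\sqrt n\rfloor$ knots it attains the rate $n^{-1/2}$ for densities of bounded variation. Adding one fictitious observation to each knot interval gives the rate $n^{-1/2}$, and efficient variances, whenever the smoothness $s$ in $L^p$ satisfies $s>1/4$ and $ps>1/2$.

The second part (Section 4) contains the main result: the minimax rate for all $0<s\le1$ and $1\le p\le\infty$. The rate is parametric if and only if $s\ge1/4$ and $ps\ge1/2$. Outside this region there are two further regimes, for the transformations as well as for their variances. In one of them the rate is not a power of $n$ and depends on the ratio between the bounds on the density; there our upper and lower bounds differ by a power of $\log n$.

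The third part (Sections 5 and 6) contains an application and the remaining proofs.

Several ideas are borrowed. The description of a Sturm–Liouville operator by its speed measure and scale function is classical. The exponent $4s/(4s+1)$ and its lower-bound construction come from the theory of integral functionals [2, 3, 12]. Truncated Haar expansions of cubic terms are due to Kerkyacharian and Picard [11]; see also [16]. Polynomial approximation paired with moment matching was developed in [13, 5, 21, 10].

## 2. Notation, definitions and a stability result

We take $D=(0,1)$, to which any known bounded interval can be reduced. The condition $\mathbb E[X]=0$ of [9] plays no role in the definition of NLPCs and is not imposed. Fix $0<c_1<1<c_2$, and let $\mathcal D$ be the set of densities on $D$ with $c_1\le f\le c_2$.

The sample $X_1,\dots,X_n$ is i.i.d. with density $f\in\mathcal D$, law $P$ and distribution function $F$. The empirical versions are $P_n$ and $F_n$, and we write $\mu g=\int g\,d\mu$. As in [9], put $\langle u,v\rangle_0=P(uv)$ and $\langle u,v\rangle_1=P(u'v')$, with norms $\|\cdot\|_0$ and $\|\cdot\|_1$. Lebesgue norms are written $\|\cdot\|_{L^p}$.

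**Definition 2.1.** The $j$th NLPC transformation $\varphi_j$ maximizes $\|u\|_0^2$ over $u\in H^1(D)$ subject to $Pu=0$, $\|u\|_1=1$ and $\langle u,\varphi_i\rangle_0=0$ for $i<j$. The maximum is its variance $\lambda_j$.

The index $j$ is fixed throughout. Distances between eigenfunctions are always minimized over the sign. For $0<s\le1$, $1\le p\le\infty$ and $R>0$, let

$$\omega_p(f,h)=\sup_{0<t\le h}\|f(\cdot+t)-f\|_{L^p(0,1-t)},$$

$$\mathcal D(s,p,R)=\{f\in\mathcal D:\ \omega_p(f,h)\le Rh^s\text{ for }0<h\le1\}.$$

Positive constants $c,C$ may change from line to line, and depend only on fixed parameters such as $c_1,c_2,j,s,p,R$.

Let $f_I$ be the average of $f$ on an interval $I$, and let $\bar f$ be the step function of averages on a partition into cells of length $h$. Jensen's inequality and the boundedness of $f$ give

$$\|f-\bar f\|_{L^p}\le2\omega_p(f,h),\qquad \mathcal D(s,p,R)\subset\mathcal D(sp/q,q,R')\quad(p\le q<\infty),\tag{1}$$

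for a suitable $R'$.

Let $\mu$ be a probability on $[0,1]$ and $\mathcal K$ a bounded symmetric Borel kernel. Put

$$T=J\mathcal K_\mu J,\qquad Ju=u-\mu u,\qquad \mathcal K_\mu u(x)=\int\mathcal K(x,y)u(y)\,d\mu(y).$$

Let $\lambda_j[\mu,\mathcal K]$ be the $j$th largest positive eigenvalue of $T$ on $L^2(\mu)$, or zero if there is none. If it is positive and simple, $\varphi_j[\mu,\mathcal K]$ is the eigenfunction with $\mu\varphi^2=\lambda$, defined on all of $[0,1]$ by $\varphi=\lambda^{-1}T\varphi$. Otherwise $\varphi_j[\mu,\mathcal K]=0$.

Suppose $\mathcal K$ is the reproducing kernel of a Hilbert space $\mathcal H$. Then $T=\Phi\Phi^*$, where $\Phi:\mathcal H\to L^2(\mu)$ is the map $u\mapsto Ju$, and $A_\mu=\Phi^*\Phi$ represents the form $\operatorname{Cov}_\mu$ on $\mathcal H$. So the pairs just defined are the successive maxima of $\operatorname{Var}_\mu(u)$ on the unit sphere of $\mathcal H$ and the centered maximizers.

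Let $\mathcal M$ be the set of pairs $(F,S)$ of Lipschitz functions vanishing at $0$ with $F'\in\mathcal D$ and $1/c_2\le S'\le1/c_1$. The kernel $\mathcal K_S(x,y)=S(x\wedge y)$ reproduces the space $\mathcal H_S=\{u\in H^1:u(0)=0\}$ with squared norm $\int u'^2/S'$. With $P=dF$, the pairs $(\lambda_j,\varphi_j)[P,\mathcal K_S]$ solve

$$-(\varphi'/S')'=\lambda^{-1}F'\varphi,\qquad(\varphi'/S')(0)=(\varphi'/S')(1)=0.\tag{2}$$

This is a regular Sturm–Liouville problem, so its eigenvalues are simple [22]. The NLPCs of $f$ correspond to the *scale function* $S(x)=\int_0^x1/f$.

**Theorem 2.1.** *Let $(F,S)\in\mathcal M$ have eigenpair $(\lambda_j,\varphi_j)$. Let $\mu$ have distribution function $F_\mu$, and put $\delta=\|F_\mu-F\|_\infty+\|\mathcal K-\mathcal K_S\|_\infty$. Then $|\lambda_j[\mu,\mathcal K]-\lambda_j|\le C\delta$. There is $\delta_0>0$, depending only on $c_1,c_2,j$, such that for $\delta\le\delta_0$ we have $\|\varphi_j[\mu,\mathcal K]-\varphi_j\|_\infty\le C\delta$ and*

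$$\lambda_j[\mu,\mathcal K]=\mu\varphi_j^2+\lambda_j^{-1}\iint(\mathcal K-\mathcal K_S)(x,y)\varphi_j(x)\varphi_j(y)\,d\mu(x)\,d\mu(y)+O(\delta^2).\tag{3}$$

**Proof.** Integration by parts gives $|(\mu-P)g|\le\|F_\mu-F\|_\infty\|g'\|_{L^1}$. Unit vectors of $\mathcal H_S$ satisfy $\|u\|_\infty\le\|u'\|_{L^1}\le c_1^{-1/2}$. Hence $\|A_\mu-A_P\|\le C\delta$ on $\mathcal H_S$. Replacing $\mathcal K_S$ by $\mathcal K$ changes $T$ by at most $\delta$ on $L^2(\mu)$. Weyl's inequality, used twice, proves the first claim for every index.

In particular, the eigenvalues are continuous on $\mathcal M$, which is compact for uniform convergence. Since they are positive and simple, $\lambda_j$ and its distance from the other eigenvalues are bounded below on $\mathcal M$.

Recall the perturbation bounds for a simple isolated eigenvalue of a self-adjoint operator, with unit eigenvector $e$. A self-adjoint perturbation $V$ of small norm changes $e$ by $O(\|V\|)$ and changes the eigenvalue by $\langle Ve,e\rangle+O(\|V\|^2)$.

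Applied in $\mathcal H_S$, this gives $\|\varphi_j[\mu,\mathcal K_S]-\varphi_j\|_\infty\le C\delta$ and $\lambda_j[\mu,\mathcal K_S]=\mu\varphi_j^2+O(\delta^2)$. Applied next in $L^2(\mu)$, it gives (3) and $\|\varphi_j[\mu,\mathcal K]-\varphi_j[\mu,\mathcal K_S]\|_{L^2(\mu)}\le C\delta$. The identity $\varphi=\lambda^{-1}T\varphi$ turns the last bound into a uniform one. □

## 3. Spline estimates of NLPCs

Let $\mathcal S_{k,d}$ be the space of $C^{d-1}$ splines of fixed degree $d\ge1$ on $k$ equal cells. The estimator $(\widehat\lambda_j,\widehat\varphi_j)$ of [9] is obtained from Definition 2.1 by replacing $P$ with $P_n$ and $H^1(D)$ with $\mathcal S_{k,d}$. Put

$$\eta_k=\omega_2(f,1/k)+1/k,\qquad e_k=\inf_{u\in\mathcal S_{k,d}}\|\varphi_j-u\|_1,\qquad\chi_j=\varphi_j^2-\lambda_j\varphi_j'^2.$$

**Theorem 3.1.** *Let $f\in\mathcal D$, $k\to\infty$ and $k\log k=o(n)$. Then $e_k\le C\eta_k\to0$, and:*

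(a) *with probability tending to one, the estimator exists and is unique up to sign;*

(b) $|\widehat\lambda_j-\lambda_j|=O_P(n^{-1/2}+k/n+e_k^2)$ *and* $\|\widehat\varphi_j-\varphi_j\|_0=O_P(n^{-1/2}+k/n+\eta_ke_k)$;

(c) *if $k=o(\sqrt n)$ and $e_k^2=o(n^{-1/2})$, then $\widehat\lambda_j-\lambda_j=(P_n-P)\chi_j+o_P(n^{-1/2})$.*

**Remark 3.1.** Under the hypotheses of [9, Theorem 4.1] we have $e_k=O(k^{1-\beta})$. Both errors are then $O_P(n^{-1/2})$ for $n^{1/(2\beta-2)}\le k\le n^{1/2}$, which answers the question in [9, Remark 4.1]. The same rate holds with $k=\lfloor\sqrt n\rfloor$ whenever $\omega_2(f,h)=O(h^{1/2})$, for example when $f$ has bounded variation.

The term $k/n$ restricts the number of knots in this bound. A small change to the estimator removes it.

**Definition 3.1.** Take $d=1$ and $k=\lfloor n/(\log n)^2\rfloor$. Let $N_I$ be the number of observations in the cell $I$, and $u'_I$ the slope of $u$ on $I$. The estimator $(\lambda_j^+,\varphi_j^+)$ is defined as above, with $P_n(u'^2)$ replaced by $n^{-1}\sum_I(N_I+1)(u_I')^2$.

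**Theorem 3.2.** *If $f\in\mathcal D(s,p,R)$ with $s>1/4$ and $ps>1/2$, then*

$$\|\varphi_j^+-\varphi_j\|_\infty=O_P(n^{-1/2}),\qquad\lambda_j^+-\lambda_j=(P_n-P)\chi_j+o_P(n^{-1/2}).$$

**Remark 3.2.** Let $v(t)=\int_t^1\varphi_jf=\lambda_jf(t)\varphi_j'(t)$. For bounded $w$,

$$\iint\Big(\int_0^{x\wedge y}w\Big)\varphi_j(x)\varphi_j(y)\,dP(x)\,dP(y)=\int v^2w.$$

Take a path $f(1+tg)$ with $g$ bounded and $Pg=0$, enlarging $[c_1,c_2]$ if necessary. By (3), the derivative of $\lambda_j$ at $t=0$ is $P(\chi_jg)$. Since $P\chi_j=0$, the function $\chi_j$ is the efficient influence function in the nonparametric model. Theorems 3.1(c) and 3.2 thus assert asymptotic efficiency in the sense of [20, Chapter 25].

## 4. Minimax rates

Let $\mathcal R_n$ denote any one of the three risks

$$\inf_{\check\lambda}\sup_f\mathbb E|\check\lambda-\lambda_j|,\qquad\inf_{\check\varphi}\sup_f\mathbb E\|\check\varphi-\varphi_j\|_0,\qquad\inf_{\check\varphi}\sup_f\mathbb E\|\check\varphi-\varphi_j\|_\infty.$$

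The infima are over all estimators and the suprema over $\mathcal D(s,p,R)$. Put

$$\gamma=\min\Big\{\frac12,\frac{4s}{4s+1}\Big\},\qquad\rho=\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}}.$$

**Theorem 4.1.** *Fix $j\ge1$, $0<s\le1$, $1\le p\le\infty$ and $R>0$. For all large $n$:*

(a) *if $ps\ge\gamma$, then $c\,n^{-\gamma}\le\mathcal R_n\le Cn^{-\gamma}$;*

(b) *if $ps<\gamma$, then $c\,(\log n)^{-1}\mathfrak r_n\le\mathcal R_n\le C(\log n)^5\,\mathfrak r_n$, where*

$$\mathfrak r_n=n^{-ps}\exp\Big\{-2\sqrt{ps(1-2ps)\log\rho\,\log n}\Big\}.$$

**Remark 4.1.** Hölder classes ($p=\infty$) always fall under (a). There the formula of [6] for eigenvalues extends, on an interval, to every $s\in(0,1]$. The rate $n^{-1/2}$ for eigenfunctions does not extend: it fails for $s<1/4$. For $p=2$ and $s<1/4$ we are in case (b), and the problem is polynomially harder than over the Hölder class with the same $s$.

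**Remark 4.2.** The estimators in Theorem 4.1 use $s,p,c_1,c_2$, and no adaptation is claimed. The estimator of Definition 3.1 uses none of these, and covers the region $s>1/4$, $ps>1/2$.

## 5. An application to the goodness-of-fit test

In [9, Section 6.1], uniformity on $(-1,1)$ is tested with the statistic $\sqrt n(\widehat\lambda_1-4/\pi^2)$, and its limit law is left for later study. Under the null hypothesis, $\chi_1(x)=-2\lambda_1\cos(\pi x)$ and $e_k=O(k^{-d})$. By Theorem 3.1(c), with equispaced knots and $n^{1/(4d)}\ll k\ll n^{1/2}$, the statistic converges in law to $\mathcal N(0,32/\pi^4)$.

## 6. Technical results and proofs

### 6.1. Proof of Theorem 3.1

*Approximation.* For centered $u$, define the centered function $Gu$ by $\langle Gu,\cdot\rangle_1=\langle u,\cdot\rangle_0$ on centered functions. Explicitly, $(Gu)'(x)=f(x)^{-1}\int_x^1uf$, and so $\omega_2((Gu)',1/k)\le C\eta_k\|u\|_0$.

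Let $V_k$ be the space of $P$-centered splines with inner product $\langle\cdot,\cdot\rangle_1$, and let $\Pi$ be the orthogonal projection onto it. Jackson's inequality for splines, $\operatorname{dist}_{L^2}(g,\mathcal S_{k,d-1})\le C\omega_2(g,1/k)$ [18, Chapter 6], gives

$$\|(I-\Pi)Gu\|_1\le C\eta_k\|u\|_0.$$

Thus $e_k\le C\eta_k$, and the eigenvalues of $A=\Pi G|_{V_k}$ converge to those of $G$. Let $(\widetilde\lambda,\widetilde\varphi)$ be the $j$th eigenpair of $A$, with $\|\widetilde\varphi\|_1=1$.

We follow the usual duality argument [1]. For $y=\varphi_j-\Pi\varphi_j$ we have

$$\|y\|_0^2=\langle Gy,y\rangle_1\le C\eta_ke_k\|y\|_0,\qquad(\lambda_j-A)\Pi\varphi_j=\Pi Gy.$$

So the component of $\Pi\varphi_j$ orthogonal to $\widetilde\varphi$ is $O(\eta_ke_k)$, while $\|\Pi\varphi_j\|_1^2=1-e_k^2$. Also $(\lambda_j-\widetilde\lambda)\langle\Pi\varphi_j,\widetilde\varphi\rangle_1=\langle y,G(\widetilde\varphi-\varphi_j)+\lambda_jy\rangle_1$. These relations give

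$$\|\widetilde\varphi-\varphi_j\|_1\le Ce_k,\qquad\|\widetilde\varphi-\varphi_j\|_0\le C\eta_ke_k,\qquad|\widetilde\lambda-\lambda_j|\le Ce_k^2.\tag{4}$$

We also need $\|\widetilde\varphi'\|_\infty\le C$. The function $\widetilde\lambda\widetilde\varphi'$ is the $L^2(P)$ projection of the bounded function $(G\widetilde\varphi)'$ onto $\mathcal S_{k,d-1}$. The Gram matrix of the B-splines, multiplied by $k$, is banded with spectrum in a fixed interval $[c,C]$. The entries of the inverse of such a matrix decay geometrically away from the diagonal [7]. Hence the projection is bounded in the uniform norm, uniformly in $k$.

*Sampling operators.* Let $H$ and $B$ represent on $V_k$ the forms $\operatorname{Cov}_{P_n}-\operatorname{Cov}_P$ and $(P_n-P)(u'v')$. As in Theorem 2.1, $\|H\|=O_P(n^{-1/2})$.

The inverse inequality $\|u'\|_\infty^2\le Ck\|u\|_1^2$ gives $\sum_ib_i'(x)^2\le Ck$ for an orthonormal basis $(b_i)$ of $V_k$. Thus $I+B$ is an average of i.i.d. positive semidefinite matrices with mean $I$ and norm at most $Ck$. The matrix Chernoff inequality [19] gives

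$$\mathbb P(\|B\|>\epsilon)\le2(k+d)e^{-c\epsilon^2n/k}\to0\qquad(0<\epsilon<1).$$

For deterministic $u\in V_k$, computing variances gives

$$\mathbb E\|Bu\|_1^2\le C\frac kn\|u\|_1^2,\qquad\mathbb E\langle B\widetilde\varphi,u\rangle_1^2\le\frac Cn\|u\|_1^2.\tag{5}$$

Up to centering and scaling, the estimator is a vector $\phi\in V_k$ with $\|\phi\|_1=1$ and $\langle\phi,\widetilde\varphi\rangle_1\ge0$ which solves

$$(\widehat\lambda_j-A)\phi=(H-\widehat\lambda_jB)\phi.\tag{6}$$

By the min–max principle the first $j+1$ empirical eigenvalues are consistent. This proves (a).

*Eigenvalue.* Put $z=\phi-\widetilde\varphi$. With probability tending to one, $\widehat\lambda_j-A$ has a uniformly bounded inverse on $\widetilde\varphi^\perp$. Then (6) gives

$$\|z\|_1\le C\big(\|H\|+\|B\widetilde\varphi\|_1+\|B\|\,\|z\|_1\big),$$

so $\|z\|_1=O_P(\sqrt{k/n})$. Take the inner product of (6) with $\widetilde\varphi$, and use (5) and $\langle\phi,\widetilde\varphi\rangle_1=1-\|z\|_1^2/2$. This yields

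$$\widehat\lambda_j-\widetilde\lambda=(P_n-P)(\widetilde\varphi^2-\widetilde\lambda\widetilde\varphi'^2)+O_P(k/n).$$

The function in parentheses is uniformly bounded and tends to $\chi_j$ in $L^2(P)$. Together with (4), this proves the first part of (b), and (c).

*Eigenfunction.* Let $\mathsf R$ be the inverse of $\widetilde\lambda-A$ on $\widetilde\varphi^\perp$, extended by zero. By (6), the component of $z$ orthogonal to $\widetilde\varphi$ is

$$\mathsf R\big(H\phi-(\widehat\lambda_j-\widetilde\lambda)\phi\big)-\widehat\lambda_j\mathsf RB\phi.$$

The first term is $O_P(n^{-1/2}+k/n)$. For the second, let $y_x\in V_k$ represent the functional $u\mapsto(\mathsf Ru)(x)$. It is deterministic, $\|y_x\|_1\le C$, and

$$(\mathsf RB\phi)(x)=\langle B\widetilde\varphi,y_x\rangle_1+\langle z,By_x\rangle_1.$$

Integrating (5) in $x$ gives $\|\mathsf RB\phi\|_0=O_P(n^{-1/2}+k/n)$. The component of $z$ along $\widetilde\varphi$ is $O_P(k/n)$.

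Finally, $\widehat\varphi_j=(\phi-P_n\phi)(1+\langle B\phi,\phi\rangle_1)^{-1/2}$. Here $P_n\phi=O_P(n^{-1/2})$, and expanding $\phi=\widetilde\varphi+z$ gives $\langle B\phi,\phi\rangle_1=O_P(n^{-1/2}+k/n)$. Now (4) completes the proof. □

### 6.2. Proof of Theorem 3.2

Let $w^+=n/(k(N_I+1))$ on $I$, and $S^+(x)=\int_0^xw^+$. The modified quadratic form is $\int u'^2/w^+$. On linear splines vanishing at $0$, its reproducing kernel is

$$\mathcal K^+(x,y)=\sum_Ikw_I^+\,|I\cap[0,x]|\,|I\cap[0,y]|.$$

Thus $(\lambda_j^+,\varphi_j^+)=(\lambda_j,\varphi_j)[P_n,\mathcal K^+]$. Moreover $|\mathcal K^+(x,y)-S^+(x\wedge y)|\le n/k^2=o(n^{-1/2})$.

Put $\mu_I=nf_I/k\ge c_1(\log n)^2$, and define $\zeta_I$ by

$$\frac{\mu_I}{N_I+1}=1-\frac{N_I-\mu_I}{\mu_I}+\zeta_I.$$

For a Lipschitz function $g$ and a knot $x$,

$$\int_0^x\bar g\Big(w^+-\frac1f\Big)=\int_0^x\bar g\Big(\frac1{\bar f}-\frac1f\Big)-(P_n-P)\Big(\frac{\bar g}{\bar f^2}1_{[0,x]}\Big)+\sum_{I\subset[0,x]}\frac{g_I\zeta_I}{kf_I}.\tag{7}$$

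Since $\int_I(1/f-1/f_I)=\int_I(f-f_I)^2/(ff_I^2)$, the first term is $O(\|f-\bar f\|_{L^2}^2)$. By (1) and the hypothesis, this is $o(n^{-1/2})$.

Suppose for the moment that the $N_I$ are independent Poisson variables with means $\mu_I$. Then $\mathbb E\zeta_I=-e^{-\mu_I}$. With $Y=(N_I+1)/\mu_I$ we have $\zeta_I=(Y-1)^2/Y-1/\mu_I$. The bounds $\mathbb E(Y-1)^8\le C\mu_I^{-4}$ and $\mathbb EY^{-4}\le24$ give $\mathbb E\zeta_I^2\le C\mu_I^{-2}$. By Kolmogorov's inequality, uniformly in $x$, the second term of (7) is $O_P(n^{-1/2})$ and the third is $o_P(n^{-1/2})$. Also $\|w^+-1/\bar f\|_{L^1}=o_P(1)$.

These statements transfer to multinomial counts. Split the cells into two consecutive blocks, each of probability $\pi_0\le3/4$. On either block, the likelihood ratio of the multinomial to the Poisson counts is at most

$$\frac{\max_i\mathbb P(\operatorname{Poi}(n(1-\pi_0))=i)}{\mathbb P(\operatorname{Poi}(n)=n)}\le C.$$

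Taking $g=1$ gives $\|S^+-S\|_\infty=O_P(n^{-1/2})$, and Theorem 2.1 proves the first claim.

For the second claim, put $v_n(t)=P_n(\varphi_j1_{(t,1]})$, so that $\|v_n-v\|_\infty=O_P(n^{-1/2})$. Up to $o_P(n^{-1/2})$, the double integral in (3) equals $\int v_n^2(w^+-1/f)$. Since $\|w^+-1/f\|_{L^1}=o_P(1)$, we may replace $v_n$ by $v$.

Apply (7) with $x=1$ and $g=v^2$. Replacing $g$ by $\bar g$ costs $O(1/k)$, and $\bar g/\bar f^2\to\lambda_j^2\varphi_j'^2$ in $L^2(P)$. The double integral is therefore $-\lambda_j^2(P_n-P)\varphi_j'^2+o_P(n^{-1/2})$, and (3) concludes the proof. □

### 6.3. Upper bounds in Theorem 4.1

Given an estimator $\check S$ of the scale function, we use $(\lambda_j,\varphi_j)[P_n,\check S(x\wedge y)]$, truncating the eigenfunction at $\pm c_1^{-1/2}$. By Theorem 2.1, each of the three risks is at most $C(n^{-1/2}+\sup_f\mathbb E\|\check S-S\|_\infty)$. It therefore suffices to estimate $S$.

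We may assume that

$$2\le p\le4,\qquad 0<s\le1/4.\tag{8}$$

Indeed, if $p<2$, use (1) to replace $(s,p)$ by $(ps/2,2)$. Then replace $s$ by $\min(s,1/4)$ and $p$ by $\min(p,4)$. These operations enlarge the class, and they preserve both the case of the theorem and its rate.

We may also assume that we observe $q$ independent Poisson processes $N^{(1)},\dots,N^{(q)}$ with intensity $\nu f$, where $\nu=n/(2q)$. To obtain them, draw a Poisson number of observations with mean $n/2$ and allocate these at random to $q$ groups. This fails with probability at most $e^{-cn}$, which is harmless once $\check S$ is truncated to $[0,1/c_1]$. Averaging over the randomization does not increase the risk.

Dyadic cells of level $l$ have length $h_l=2^{-l}$, and $f_l$ is the corresponding step function of averages. By (1) and (8),

$$\|f-f_l\|_{L^p}\le Ch_l^s,\qquad\|f-f_l\|_{L^4}^4\le Ch_l^{ps}.\tag{9}$$

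Let $Y_I$ be independent variables indexed by the cells of level $m$, and let $g$ be bounded. Doob's inequality gives

$$\mathbb E\sup_x\Big|\sum_{I\subset[0,x]}Y_I-\int_0^xg\Big|\le2\Big(\sum_I\mathbb EY_I^2\Big)^{1/2}+\sum_I\Big|\mathbb EY_I-\int_Ig\Big|+h_m\|g\|_\infty.\tag{10}$$

We shall use $1/f=\int_0^\infty e^{-tf}dt$ and expand the integrand to third order. Define $L$ by $h_L\le\nu^{-2/(4s+1)}<2h_L$, and put

$$\varepsilon_\nu=\nu^{-\gamma}+\nu^{-ps}(\nu h_L)^{ps/3},\qquad g_{t,m}=e^{-tf_m}\sum_{r=0}^3\frac{(-t)^r}{r!}(f-f_m)^r.$$

**Lemma 6.1.** *Assume (8), $q\ge4$, $\tau=\nu h_m\ge1$ and $0\le t\le\tau$. There is an estimator $\check G_{t,m}$ with*

$$\mathbb E\sup_x\Big|\check G_{t,m}(x)-\int_0^xg_{t,m}\Big|\le C\tau^4e^{-c_1t/2}\varepsilon_\nu.$$

**Proof.** Note that $m\le L$. For a dyadic cell $J$, let $\psi_J$ be its $L^2$-normalized Haar function and $a_J=\int f\psi_J$. Then $d_l=f_{l+1}-f_l$ is the sum of the $a_J\psi_J$ over cells of level $l$. Telescoping over levels gives, for a cell $I$ of level $m$,

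$$\int_Ig_{t,m}=e^{-tf_I}\Big\{h_m+\frac{t^2}2\sum_{J\subset I}a_J^2\big[1-t(f_J-f_I)\big]\Big\}.\tag{11}$$

Here we used that $\psi_J$ and $\psi_J^3$ have integral zero.

For $J$ of level $l\in[m,L)$, let $J^*$ be its ancestor of level $l^*=\min\{l,\,m+\lfloor(L-l)/2\rfloor\}$. Put $\check a_J^{(i)}=\nu^{-1}\int\psi_J\,dN^{(i)}$ and $\check f_J^{(i)}=N^{(i)}(J)/(\nu|J|)$. Define

$$Y_I=\Big(1-\frac t\tau\Big)^{N^{(4)}(I)}\Big\{h_m+\frac{t^2}2\sum_J\check a_J^{(1)}\check a_J^{(2)}\big[1-t(\check f_{J^*}^{(3)}-\check f_I^{(3)})\big]\Big\}.$$

The sum runs over $J\subset I$ of level less than $L$, and $0^0=1$. Set $\check G_{t,m}(x)=\sum_{I\subset[0,x]}Y_I$. The first factor of $Y_I$ lies in $[0,1]$ and has mean $e^{-tf_I}$, so its second moment is at most $e^{-c_1t}$.

*Second moments.* For $g$ supported in $I$,

$$\mathbb E\Big(\nu^{-1}\int g\,dN^{(i)}\Big)^2\le(c_2^2h_m+c_2/\nu)\|g\|_{L^2}^2\le Ch_m\|g\|_{L^2}^2.$$

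By successive conditioning, the normalized integral of a kernel on $I^r$ against $r$ independent processes has second moment at most $(Ch_m)^r$ times the squared $L^2$ norm of the kernel.

The quadratic kernel $\sum_J\psi_J\otimes\psi_J$ has squared norm at most $2^{L-m}$. The cubic kernel is

$$\sum_J\psi_J\otimes\psi_J\otimes\big(1_{J^*}/|J^*|-1_I/|I|\big).$$

By orthogonality its squared norm is at most $\sum_{l=m}^{L-1}2^{l-m}2^{l^*}\le C2^L$. Hence $\mathbb EY_I^2\le C\tau^6e^{-c_1t}h_m^3/h_L$, and

$$\sum_I\mathbb EY_I^2\le C\tau^8e^{-c_1t}\nu^{-2}h_L^{-1}\le C\tau^8e^{-c_1t}\nu^{-2\gamma}.$$

*Bias.* Comparison with (11) bounds the total bias by

$$C\tau^3e^{-c_1t}\Big(\|f-f_L\|_{L^2}^2+\sum_{l=m}^{L-1}\int d_l^2\,|f_l-f_{l^*}|\Big).$$

The first term in parentheses is $O(\nu^{-\gamma})$. In the sum, only levels $l>l_\circ=(L+2m)/3$ contribute. Let $\bar p=\min(p,3)$. Boundedness, Hölder's inequality and (9) give

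$$\int d_l^2|f_l-f_{l^*}|\le C\|d_l\|_{L^{\bar p}}^2\|f_l-f_{l^*}\|_{L^{\bar p}}^{\bar p-2}\le C\,2^{-2sl-s(\bar p-2)(m+(L-l)/2)}.$$

This decreases geometrically in $l$. The sum is therefore at most

$$C2^{-s\bar pl_\circ}=C(h_Lh_m^2)^{s\bar p/3}\le C\tau(h_L\nu^{-2})^{s\bar p/3}.$$

If $\bar p=p$, the last factor is the second term of $\varepsilon_\nu$. If $\bar p=3$, it is $O(h_L^{2s})=O(\nu^{-\gamma})$, because $\nu^{-2}<2h_L$. Finally $h_m\|g_{t,m}\|_\infty\le C\tau^4e^{-c_1t}/\nu$, and (10) proves the lemma. □

**Proof of the upper bound in (a).** Take $q=4$. For $0\le t\le\nu$, let $m(t)$ be the largest level with $\nu h_{m(t)}\ge\max(t,1)$. Set

$$\check S=\int_0^\nu\check G_{t,m(t)}\,dt.$$

We have $\nu h_{m(t)}\le2(1+t)$. Taylor's formula and (9) give

$$\|e^{-tf}-g_{t,m(t)}\|_{L^1}\le Ct^4e^{-c_1t}\big((1+t)/\nu\big)^{ps}.$$

Integrate this bound and Lemma 6.1 in $t$; the range $t>\nu$ contributes $O(e^{-c_1\nu})$. Since $\nu h_L\le1$, we obtain $\mathbb E\|\check S-S\|_\infty\le C(\nu^{-\gamma}+\nu^{-ps})\le Cn^{-\gamma}$. □

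For (b) we need the Chebyshev expansion of $1/z$ on $[c_1,c_2]$. With $z(\vartheta)=\frac12(c_1+c_2)+\frac12(c_2-c_1)\cos\vartheta$, the Poisson kernel formula reads

$$\frac1{z(\vartheta)}=\frac1{\sqrt{c_1c_2}}\Big(1+2\sum_{r\ge1}(-\rho)^{-r}\cos r\vartheta\Big).\tag{12}$$

Thus $1/z=\sum_{r\ge0}Q_r(z)$, where $Q_r$ is a polynomial of degree $r$ and $|Q_r|\le C\rho^{-r}$ on $[c_1,c_2]$. Markov's polynomial inequality gives $|Q_r^{(4)}|\le Cr^8\rho^{-r}$ there. By the Chebyshev recurrence, the absolute values of the coefficients of $Q_r$ sum to at most $C^{r+1}$.

**Proof of the upper bound in (b).** Write $\sigma=ps<\gamma$ and $\ell=\log n$. Under (8) this forces $s<1/4$, so $\varepsilon_\nu=O(\nu^{-\sigma-\eta})$ for some $\eta>0$. Put

$$K=\lceil A_1\sqrt\ell\rceil,\qquad q=K+8,\qquad b=1-2\sigma-A_2/\sqrt\ell.$$

The constant $A_1$, and then $A_2$, will be chosen large. Choose levels $m<M$ with

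$$\ell^2\le\tau:=\nu h_m<2\ell^2,\qquad e^{-K}/2<\nu h_M\le e^{-K}.$$

We use the identity

$$\frac1f=\int_0^\infty g_{t,m}\,dt+W(f),\qquad W(z)=\frac{(z-f_m)^4}{f_m^4\,z}.$$

By Lemma 6.1, $\int_0^\tau\check G_{t,m}\,dt$ estimates the primitive of the first term with uniform risk $O(\ell^8\varepsilon_\nu+e^{-c_1\tau/2})=o(\mathfrak r_n)$. It remains to estimate the primitive of $W(f)$. We make three approximations.

*First, replace $f$ by $f_M$.* We have $|W''(z)|\le C(z-f_m)^2$ on $[c_1,c_2]$, and the linear Taylor term integrates to zero on each cell of level $M$. Summing over the cells $I$ of level $m$, the Cauchy–Schwarz inequality and (9) give

$$\sum_I\Big|\int_I\big(W(f)-W(f_M)\big)\Big|\le C\int(f-f_M)^2\big((f-f_m)^2+(f_M-f_m)^2\big)\le C(h_Mh_m)^{\sigma/2}.$$

*Second, truncate the series.* In $W(f_M)=f_m^{-4}(f_M-f_m)^4\sum_rQ_r(f_M)$, delete the terms with $r>K$. The $L^1$ error is at most $C\rho^{-K}h_m^\sigma$. For $A_1$ large, this error and the preceding one are both $o(\mathfrak r_n)$.

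*Third, give each degree its own resolution.* For $r\le K$, let $l_r$ be the largest level in $[m,M]$ with $(\nu h_{l_r})^{-r}\le n^b$. Replace $Q_r(f_M)$ by its cubic Taylor polynomial at $f_{l_r}$.

There is no error if $l_r=M$. Otherwise $r\ge1$ and $h_{l_r}<2\nu^{-1}n^{-b/r}$. By (9) and the inequality between arithmetic and geometric means, the $L^1$ error is at most

$$Cr^8\rho^{-r}\nu^{-\sigma}e^{-b\sigma\ell/r}\le CK^8\nu^{-\sigma}\exp\big(-2\sqrt{b\sigma\ell\log\rho}\big).$$

Now $\sqrt{b\ell}=\sqrt{(1-2\sigma)\ell}-O(1)$ and $\nu^{-\sigma}\le CKn^{-\sigma}$. The sum of these errors is therefore $O(K^{10}\mathfrak r_n)=O(\ell^5\mathfrak r_n)$.

We are left with the function

$$g=\frac{(f_M-f_m)^4}{f_m^4}\sum_{r=0}^K\sum_{i=0}^3\frac{Q_r^{(i)}(f_{l_r})}{i!}(f_M-f_{l_r})^i.$$

It is a linear combination of monomials $f_m^{-a}f_M^{a'}f_{l_r}^{a''}$ with $0\le a\le4$, $0\le a'\le7$ and $0\le a''\le r$. The absolute values of the coefficients sum to at most $C^K$.

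On a cell $I$ of level $m$, put $N=N^{(1)}(I)$ and estimate $f_m^{-a}$ by $\tau^a/((N+1)\cdots(N+a))$. This variable is at most $\tau^4$ and has mean $f_I^{-a}\mathbb P(N\ge a)$. In each monomial, estimate each of the at most $K+7$ remaining factors by the histogram of the appropriate level, using a different one of $N^{(2)},\dots,N^{(q)}$ for each factor. A histogram of level $l$ is unbiased for $f_l$ and has pointwise second moment at most $C\max\{1,(\nu h_l)^{-1}\}$.

By independence and the choice of $l_r$, the resulting estimator $\check g$ satisfies

$$|\mathbb E\check g(x)-g(x)|\le C^Ke^{-c\ell^2},\qquad\mathbb E\check g(x)^2\le C^Kn^b.$$

The variables $Y_I=\int_I\check g$ are independent, and

$$\sum_I\mathbb EY_I^2\le C^Kh_mn^b\le C^Kn^{-2\sigma}e^{-A_2\sqrt\ell}.$$

For $A_2$ large this is $o(\mathfrak r_n^2)$. Apply (10) to the bounded function $W(f)$. It shows that

$$\check S(x)=\int_0^\tau\check G_{t,m}(x)\,dt+\sum_{I\subset[0,x]}Y_I$$

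has uniform risk $O(\ell^5\mathfrak r_n)$. □

### 6.4. Lower bounds in Theorem 4.1

We return to the original $(s,p)$. For eigenfunctions it suffices to consider the $L^2$ loss.

**The bound $n^{-1/2}$.** For small $\alpha>0$, the density proportional to $e^{\alpha x}$ belongs to $\mathcal D(s,p,R)$. For this density,

$$\lambda_j^{-1}=\frac{\alpha^2}4+j^2\pi^2,\qquad\varphi_j(x)\propto e^{-\alpha x/2}\Big(\cos j\pi x+\frac\alpha{2j\pi}\sin j\pi x\Big).$$

Both are smooth in $\alpha$ with nonzero derivative; for $\varphi_j$ this follows from $|\varphi_j(1)/\varphi_j(0)|=e^{-\alpha/2}$. The laws of the sample at $\alpha$ and $\alpha+n^{-1/2}$ have bounded $\chi^2$ divergence. Le Cam's two-point argument gives $\mathcal R_n\ge cn^{-1/2}$.

For the other bounds, let $F_\circ(x)=x$. Let $S_a$ vanish at $0$ and have slope $a$ on $(0,1/2)$ and slope $1$ on $(1/2,1)$.

**Lemma 6.2.** *For each $n$, consider two priors, indexed by $\pm$, which give $\mathcal D(s,p,R)$ probability tending to one. Suppose the two mixture laws of the sample are at total variation distance at most $1/2$ for large $n$. Suppose also that there are numbers $a_\pm\to1$, with $\Delta=|a_+-a_-|>0$, such that under the respective priors*

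$$\|F-F_\circ\|_\infty+\|S-S_{a_\pm}\|_\infty=o_P(\Delta).$$

*Then $\mathcal R_n\ge c\Delta$ for large $n$.*

**Proof.** Let $(\lambda_a,\varphi_a)$ be the $j$th eigenpair of $(F_\circ,S_a)$. By (2),

$$\varphi_a(x)=\begin{cases}A\cos(\omega x),&x\le1/2,\\ A'\cos(\omega'(1-x)),&x\ge1/2,\end{cases}\qquad\omega^2=\frac a{\lambda_a},\quad\omega'^2=\frac1{\lambda_a}.$$

By Theorem 2.1, with suitable signs, $A,A',\omega,\omega'$ tend to their nonzero values at $a=1$ as $a\to1$.

The map $(A,\omega)\mapsto A\cos(\omega\,\cdot)\in L^2(0,1/2)$ has injective derivative at such a point, so it is locally bi-Lipschitz. The same holds on the right half. Since $a=\omega^2/\omega'^2$, we get $\|\varphi_{a_+}-\varphi_{a_-}\|_{L^2}\ge c\Delta$.

Testing each eigenvalue equation against the other eigenfunction gives

$$\Big(\frac1{a_+}-\frac1{a_-}\Big)\int_0^{1/2}\varphi_{a_+}'\varphi_{a_-}'=\Big(\frac1{\lambda_{a_+}}-\frac1{\lambda_{a_-}}\Big)\int_0^1\varphi_{a_+}\varphi_{a_-}.$$

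The integrals tend to $1/2$ and $(j\pi)^{-2}$ respectively. Hence $|\lambda_{a_+}-\lambda_{a_-}|\ge c\Delta$.

By Theorem 2.1, under each prior the true eigenpair is within $o_P(\Delta)$ of the corresponding deterministic pair. An estimator with risk $o(\Delta)$ along a subsequence would yield a test between the priors with both errors tending to zero. This contradicts the total variation bound. □

**The bound $n^{-4s/(4s+1)}$ for $s<1/4$.** Let $k$ be the smallest even integer with $k\ge n^{2/(4s+1)}$, and let $\delta=c_0k^{-s}$ with $c_0$ small. The first prior is concentrated on $f=1$, so $a_-=1$. Under the second prior,

$$f(x)=1+\delta\,\xi_i\sin(2\pi kx)\quad\text{on the $i$th cell of length }1/k,\quad i\le k/2,$$

where the $\xi_i$ are independent uniform signs, and $f=1$ on $(1/2,1)$. These densities belong to the class for large $n$, because $\omega_\infty(f,h)\le2\pi c_0h^s$.

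With $a_+=(1-\delta^2)^{-1/2}$ we have $\|F-F_\circ\|_\infty+\|S-S_{a_+}\|_\infty\le C\delta/k=o(\delta^2)$. If $\xi'$ is an independent copy of $\xi$, the second moment of the likelihood ratio is

$$\mathbb E\Big(1+\frac{\delta^2}{2k}\sum_i\xi_i\xi_i'\Big)^n\le\exp\Big(\frac{n^2\delta^4}{16k}\Big)\le e^{c_0^4/16}.$$

Lemma 6.2 applies with $\Delta\ge\delta^2/2\ge cn^{-4s/(4s+1)}$. This completes the proof of (a).

**The bound in (b).** Write again $\sigma=ps<1/2$ and $\ell=\log n$. Put

$$K=\Big\lceil\sqrt{\sigma(1-2\sigma)\ell/\log\rho}\Big\rceil.$$

Let $k$ be the smallest even integer with $k\ge2n^{1+(1-2\sigma)/K}$, and set $\tau=2n/k$ and $\epsilon=k^{-\sigma}/\ell$.

Define $z(\vartheta)$ as in (12), but for the interval $[c_1+1/\ell,\,c_2-1/\ell]$. This changes $\log\rho$ by $O(1/\ell)$. Let $\varpi_\pm$ be the image under $z$ of the probability measure

$$\pi^{-1}\big(1\pm\cos((K+1)\vartheta)\big)\,d\vartheta\quad\text{on }[0,\pi].$$

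The moments of $\varpi_+$ and $\varpi_-$ agree up to order $K$. By (12), their integrals of $1/z$ differ by at least $c\rho^{-K}$.

Let $\pi_\pm=(1-\epsilon)\delta_{\theta_0}+\epsilon\varpi_\pm$, where the common value $\theta_0=1+O(\epsilon)$ is chosen so that both means equal one. Put $a_\pm=\int z^{-1}d\pi_\pm$. Then $a_\pm\to1$ and

$$\Delta\ge c\,\epsilon\rho^{-K}\ge\frac c\ell\,n^{-\sigma}\exp\Big(-\frac{\sigma(1-2\sigma)\ell}K-K\log\rho\Big)\ge\frac c\ell\,\mathfrak r_n.$$

Let $g$ take independent values with law $\pi_\pm$ on the first $k/2$ cells of length $1/k$, and let $g=1$ elsewhere. Put $Z=\int g$ and $f=g/Z$. By Kolmogorov's inequality,

$$|Z-1|+\|F-F_\circ\|_\infty+\|S-S_{a_\pm}\|_\infty=O_P(k^{-1/2})=o_P(\Delta),$$

where we used $\sigma<1/2$. In particular $c_1\le f\le c_2$ with probability tending to one.

Since $g$ is a step function and $s<1/p$,

$$\omega_p(g,h)\le2\min(1,kh)^{1/p}\|g-1\|_{L^p}\le2(kh)^s\|g-1\|_{L^p}.$$

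Also $\mathbb E\|g-1\|_{L^p}^p\le C\epsilon=o(k^{-ps})$. Thus $f\in\mathcal D(s,p,R)$ with probability tending to one.

It remains to compare the mixture laws. A Poisson process with intensity $2ng$ has at least $n$ points with probability tending to one. On that event, $n$ of its points selected in random order form a sample from $f$. It is therefore enough to compare the two mixed Poisson processes, for which the cell counts are sufficient.

Let $p_\theta$ be the Poisson law with mean $\tau\theta$, and let $p_\pm=\int p_\theta\,d\pi_\pm(\theta)$. We have $p_-\ge p_{\theta_0}/2$ and

$$\sum_i\frac{p_\theta(i)p_{\theta'}(i)}{p_{\theta_0}(i)}=\exp\big\{\tau(\theta-\theta_0)(\theta'-\theta_0)/\theta_0\big\}.$$

Expand the exponential and use the matching moments and $\tau\le1$. This gives

$$\chi^2(p_+,p_-)\le2\sum_{r>K}\frac{(\tau/\theta_0)^r}{r!}\Big(\int(\theta-\theta_0)^r\,d(\pi_+-\pi_-)\Big)^2\le C\epsilon^2\tau^{K+1}.$$

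The counts in different cells are independent under each mixture. Since $\tau^K\le n^{-(1-2\sigma)}$ and $\epsilon\le n^{-\sigma}/\ell$, we have

$$k\epsilon^2\tau^{K+1}=2n\epsilon^2\tau^K\le2/\ell^2.$$

The total variation distance therefore tends to zero. Lemma 6.2 gives $\mathcal R_n\ge c\,\mathfrak r_n/\log n$, and Theorem 4.1 is proved. □

## References

[1] I. Babuška and J. E. Osborn. Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems. *Math. Comp.* **52** (1989) 275–297.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** (1988) 381–393.

[3] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* **23** (1995) 11–29.

[4] V. Cabannes and F. Bach. The Galerkin method beats graph-based approaches for spectral algorithms. In *Proc. AISTATS*, 2024.

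[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** (2011) 1012–1041.

[6] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

[7] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* **43** (1984) 491–499.

[8] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

[9] A. Goia and E. Salinelli. Optimal nonlinear transformations of random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **46** (2010) 653–676.

[10] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48** (2020) 3228–3250.

[11] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** (1996) 485–507.

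[12] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** (1996) 659–681.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** (1999) 221–253.

[14] C. Li, N. García Trillos, H. Li and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803, 2025.

[15] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi and G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. arXiv:1910.14564, 2019.

[16] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** (2008) 335–421.

[17] E. Salinelli. Nonlinear principal components I. Absolutely continuous random variables with positive bounded densities. *Ann. Statist.* **26** (1998) 596–616.

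[18] L. L. Schumaker. *Spline Functions: Basic Theory*. Wiley, New York, 1981.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012) 389–434.

[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[21] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** (2016) 3702–3720.

[22] A. Zettl. *Sturm–Liouville Theory*. Amer. Math. Soc., Providence, RI, 2005.
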